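\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\mN}{m^{(N)}}
\newcommand{\SN}{\Sigma^{(N)}}
\newcommand{\Si}{\Sigma_\infty}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Em}{\mathcal{E}_m}
\newcommand{\ES}{\mathcal{E}_\Sigma}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ricc}{Ricc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}

\title{\bf Error Analysis for the Linear Feedback Particle Filter\\
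with Fewer Particles than States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the number of particles $N$ that the deterministic linear
feedback particle filter (FPF) needs in order to recover the Kalman filter as
$t\to\infty$. Exponential convergence is known when $N$ exceeds the state
dimension $d$. For smaller $N$, the filter is defined here by the drift of the
optimal transport FPF, with no noise added. The model is linear Gaussian,
detectable and stabilizable, and the particles are drawn independently from a
nondegenerate prior. It is shown that the empirical mean and covariance both
converge almost surely if and only if $N$ exceeds the dimension $r$ of the
controllable subspace. Convergence then takes place at the same exponential
rates as for $N>d$, and in every $L^p$ with the factor $N^{-1/2}$. For $N\le r$,
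the long-time average of the covariance error is bounded by a constant times
$Nd$ times the $N^{\rm th}$ eigenvalue of the stationary covariance. For process
noise of fixed rank, this bound is exponentially small in $N$.
\end{abstract}

\section{Introduction}

The ensemble Kalman filter and the feedback particle filter (FPF) approximate a
conditional distribution by $N$ equally weighted particles that are steered by a
control law~\cite{yang,BDreview}. For a linear Gaussian problem, such an
algorithm stores $Nd$ numbers in place of a $d\times d$ covariance matrix. It
therefore saves memory only when $N$ is smaller than $d$.

Taghvaei and Mehta~\cite[Prop.~2]{TM18} proved that the deterministic form of
the linear FPF has no error floor. Its empirical mean and covariance solve the
Kalman filter equations exactly, so their errors decay exponentially in time for
fixed $N$, with mean square $O(1/N)$. The journal
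version~\cite[Prop.~2]{TM21} makes the dependence on the dimension explicit. Both
results assume an invertible empirical covariance, which forces $N>d$. A remark
in~\cite{TM18} proposes the weaker condition
$\mathrm{Ker}(\SN_0)\subseteq\mathrm{Ker}(\sigma_B\sigma_B^\top)$, where
$\sigma_B$ is the process noise coefficient. However, for $N\le d$,
$\sigma_B\neq0$ and a nondegenerate prior, that condition has probability zero.

The difficulty for $N\le d$ is that the ensemble discards part of the process
noise. The empirical covariance then no longer solves the Riccati equation, and
there are initial ensembles for which it converges to a wrong limit. The aim here
is to find the exact ensemble size at which this failure has probability zero,
and to bound the error on both sides of that threshold.

\newP{Contributions of this paper}
Let $\Si$ be the stationary covariance and $r$ its rank. The particles are
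sampled independently from a nondegenerate Gaussian prior.
\begin{enumerate}
\item For detectable and stabilizable models, the condition $N>d$ is replaced by
$N>r$, which is necessary and sufficient (Prop.~\ref{prop:main}). The exponential
rates of~\cite{TM21} are retained. The $N^{-1/2}$ bound holds in every $L^p$,
with the supremum over time inside the expectation.
\item Without stabilizability, the $N^{-1/2}$ bound holds outside an event whose
probability is exponentially small in $N$, provided the algebraic Riccati equation
has a stabilizing solution (Prop.~\ref{prop:local}).
\item For detectable and stabilizable models with $N\le r$, the time-averaged
error is controlled by the largest eigenvalue of $\Si$ that $N$ particles cannot
represent (Prop.~\ref{prop:below} and Cor.~\ref{cor:log}).
\end{enumerate}

Apart from~\cite{TM18,TM21}, the closest work concerns discrete-time models
without process noise, where the Riccati recursion remains exact for singular
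covariances. In that setting, Bocquet et al.~\cite{bocquet} describe the collapse
of the covariance onto the unstable and neutral subspace. Cheng, Sanz-Alonso and
Waniorek~\cite{cheng} prove time-uniform accuracy with high probability, for
ensemble sizes that do not depend on $d$. Time-uniform bounds for filters that
sample the process noise appear in~\cite{BDreview,DNR}. The covariance equation
studied below is the dynamical low-rank approximation~\cite{KL} of the Riccati
equation; see~\cite[Eq.~(38)]{BLB}. The standard error bounds for such
approximations, e.g.,~\cite{KL,NT}, are informative when the neglected part is
assumed to be small. Here its smallness is proved. The proof uses the expansion
of phase-space volume to draw conclusions about almost every trajectory, an idea
familiar from Rantzer's dual Lyapunov theorem~\cite{rantzer}. The expansion
reflects the curvature of the manifold of fixed-rank matrices; cf.~\cite{FL}.

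\newP{Notation}
The spectral, Frobenius and trace norms of a matrix are $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_1$. The pseudo-inverse of $\Sigma$ is $\Sigma^+$,
and $\preceq$ is the order on symmetric matrices. For an orthogonal projection
$P$, $P^\perp:=I-P$. Finally, $\log_+:=\max(\log,0)$.

\medskip
Sec.~\ref{sec:prelim} defines the filter. Sec.~\ref{sec:main} contains the main
result, and Sec.~\ref{sec:below} treats the case $N\le r$. The proofs are
collected in the Appendix.

\section{Problem formulation and background}\label{sec:prelim}

The signal $X_t\in\Real^d$ and the observation $Z_t$ satisfy
\begin{equation*}
\ud X_t=AX_t\ud t+\sigma_B\ud B_t,\qquad \ud Z_t=CX_t\ud t+\ud W_t .
\end{equation*}
Here $B$ and $W$ are standard Wiener processes, $X_0\sim\mathcal N(m_0,\Sigma_0)$
with $\Sigma_0\succ0$, and $B,W,X_0$ are independent. Put
$Q:=\sigma_B\sigma_B^\top$ and $S:=C^\top C$. The conditional mean and covariance
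solve the Kalman--Bucy equations
\begin{subequations}\label{eq:KF}
\begin{align}
\ud m_t&=Am_t\ud t+\Sigma_tC^\top(\ud Z_t-Cm_t\ud t),\label{eq:KFm}\\
\dot\Sigma_t&=\Ricc(\Sigma_t):=A\Sigma_t+\Sigma_tA^\top+Q-\Sigma_tS\Sigma_t .
\label{eq:KFS}
\end{align}
\end{subequations}

\newP{Finite-$N$ deterministic FPF}
Let $N\ge2$. Throughout, $X_0^1,\dots,X_0^N$ are i.i.d.\
$\mathcal N(m_0,\Sigma_0)$ and independent of $(X_0,B,W)$. The $\sigma$-algebra
that they generate is $\mathcal G$. Define
\[
\mN_t:=\frac1N\sum_{i=1}^NX_t^i,\qquad
\SN_t:=\frac1{N-1}\sum_{i=1}^N(X_t^i-\mN_t)(X_t^i-\mN_t)^\top ,
\]
and let $P_t$ be the orthogonal projection onto the range of $\SN_t$. The
particles follow
\begin{subequations}\label{eq:FPF}
\begin{align}
\ud X_t^i&=A\mN_t\ud t+\SN_tC^\top(\ud Z_t-C\mN_t\ud t)
+G_t^{(N)}(X_t^i-\mN_t)\ud t,\\
G_t^{(N)}&:=A-\tfrac12\SN_tS+\big[(I-\tfrac12P_t)Q+P_t\Omega_t\big](\SN_t)^+ .
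\label{eq:G}
\end{align}
\end{subequations}
The skew-symmetric matrix $\Omega_t$ may be any continuous function of $t$ or any
smooth function of $\SN_t$.

\begin{remark}[Origin of the control law]
If $N>d$, then $P_t=I$ and \eqref{eq:FPF} is the filter analyzed in~\cite{TM18}.
If $N\le d$, its drift is that of the singular optimal transport FPF
in~\cite[Eqs.~(25),~(27)]{TM21}. That algorithm, whose error is not analyzed
in~\cite{TM21}, also adds the noise $P_t^\perp\sigma_B\ud B_t^i$. The noise is
left out here, so the filter stays deterministic. The control law uses neither
$\Si$ nor its range.
\end{remark}

\subsection{Stability of the Kalman filter}

Let $\phi_t(R)$ be the solution of \eqref{eq:KFS} started from $R\succeq0$. Let
$\Phi_t(R)$ solve $\dot\Phi_t=(A-\phi_t(R)S)\Phi_t$ with $\Phi_0=I$.

\newP{Assumption (I)} The pair $(A,C)$ is detectable and the pair $(A,\sigma_B)$
is stabilizable.

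\begin{theorem}[see \cite{KS,ocone}]\label{thm:KF}
Under Assumption (I), the equation $\Ricc(\Sigma)=0$ has a solution
$\Si\succeq0$ for which $F:=A-\Si S$ is Hurwitz. Moreover, $\phi_t(R)\to\Si$ for
every $R\succeq0$.
\end{theorem}

Let $-\lambda_0<0$ be the largest real part of an eigenvalue of $F$. Denote the
eigenvalues of $\Si$ by $\mu_1\ge\dots\ge\mu_d$, set $\mu_j:=0$ for $j>d$, and
define
\[
r:=\rank\Si,\qquad \tau_N:=\sum_{j\ge N}\mu_j .
\]
The equation $\Ricc(\Si)=0$ shows that $\mathrm{Ker}(\Si)$ is contained in
$\mathrm{Ker}(\sigma_B^\top)$ and is $A^\top$-invariant. Also,
\begin{equation}\label{eq:gram}
\phi_t(0)\preceq\int_0^te^{As}Qe^{A^\top s}\ud s .
\end{equation}
Thus, under Assumption (I), $r$ is the dimension of the controllable subspace of
$(A,\sigma_B)$.

\newP{Constants}
Fix $0<\lambda<\lambda_1<\lambda_0$. Since $A-\phi_t(0)S\to F$, Gronwall's
inequality gives $\kappa\ge1$ such that
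\begin{equation}\label{eq:kappa}
\|e^{Ft}\|\le\kappa e^{-\lambda_1t},\qquad
\|\Phi_t(0)\|\le\kappa e^{-\lambda_1t}\qquad(t\ge0).
\end{equation}
Two kinds of positive constants are used, and their values may change from one
occurrence to the next. A constant $c$ depends only on $\lambda$, $\lambda_1$ and
upper bounds for $\kappa$, $\|A\|$, $\|C\|$, $\|\Si\|$. A constant $c_*$ may also
depend on the moment order $p$ and on upper bounds for
\begin{equation}\label{eq:cstar}
\Tr\Sigma_0,\qquad\Tr\Si,\qquad\|\Si^+\sigma_B\|_F,\qquad\|\Sigma_0^{-1/2}\Si\|.
\end{equation}
Neither depends on $N$ or $t$, and neither depends on $d$ except through these
quantities.

\section{Analysis of empirical mean and covariance}\label{sec:main}

\subsection{Evolution equations}

The following is derived in Appendix~\ref{app:evol}.

\begin{proposition}\label{prop:evol}
For every $N\ge2$, almost surely, \eqref{eq:FPF} has a unique solution on
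$[0,\infty)$, and $\rank\SN_t=\min(N-1,d)$ for all $t$. The pair $(\mN_t,\SN_t)$
does not depend on $\Omega$ and satisfies
\begin{subequations}
\begin{align}
\ud\mN_t&=A\mN_t\ud t+\SN_tC^\top(\ud Z_t-C\mN_t\ud t),\label{eq:mN}\\
\dot\Sigma^{(N)}_t&=\Ricc(\SN_t)-P_t^\perp QP_t^\perp .\label{eq:SN}
\end{align}
\end{subequations}
\end{proposition}

These equations differ from \eqref{eq:KF} only in the last term, whose size is
measured by
\[
\epsilon_t:=\Tr(P_t^\perp QP_t^\perp)=\|P_t^\perp\sigma_B\|_F^2 .
\]
It vanishes for $N>d$. For $N\le d$, it can start arbitrarily close to $\Tr Q$.

\subsection{Error analysis}

Define the weighted errors and a size parameter:
\[
\Em:=\sup_{t\ge0}e^{\lambda t}|\mN_t-m_t|,\qquad
\ES:=\sup_{t\ge0}e^{2\lambda t}\|\SN_t-\Sigma_t\|_F,\qquad
D:=d+\log_+\|\Sigma_0^{-1}\| .
\]
The next proposition is the main result. It is proved in
Appendix~\ref{app:main}.

\begin{proposition}\label{prop:main}
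Suppose Assumption (I) holds, $\Sigma_0\succ0$, and the filter \eqref{eq:FPF} is
started from $N\ge2$ independent samples of the prior.
\begin{enumerate}
\item Convergence: If $N>r$, then for every $\lambda\in(0,\lambda_0)$,
\[
\lim_{t\to\infty}e^{\lambda t}|\mN_t-m_t|=0,\qquad
\lim_{t\to\infty}e^{2\lambda t}\|\SN_t-\Sigma_t\|_F=0\qquad\text{a.s.}
\]
\item Error bound: If $N>r$, then for every $\lambda\in(0,\lambda_0)$ and
$p\ge1$,
\begin{equation}\label{eq:main}
\|\Em+\ES\|_{L^p}\le c_*\Big(\frac1{\sqrt N}+D^{c_*}e^{-N/c_*}\Big).
\end{equation}
In particular, with a constant independent of $t\ge0$ and $N>r$,
\[
\E|\mN_t-m_t|^2\le\text{\rm(const.)}\frac{e^{-2\lambda t}}N,\qquad
\E\|\SN_t-\Sigma_t\|_F^2\le\text{\rm(const.)}\frac{e^{-4\lambda t}}N .
\]
\item Necessity: If $N\le r$, then
$\liminf_{t\to\infty}\|\SN_t-\Sigma_t\|\ge\mu_N>0$. This holds for the empirical
covariance of any system of $N$ particles.
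\end{enumerate}
\end{proposition}

The proof has two parts. First, the ensemble dynamics expand volume at the rate
$\epsilon_t\Tr(\SN_t)^+$, up to terms that can be controlled. Since the ensemble
spread stays bounded, this product has a bounded time average for almost every
initial ensemble. Second, when $N>r$, an ensemble that is misaligned with the
leading eigenvectors of $\Si$ must be exponentially thin in some direction. Then
$\Tr(\SN_t)^+$ is exponentially large, which forces $\epsilon_t$ to be
exponentially small in an integrated sense.

\begin{remark}[Dimension and rates]
Once $N>r$ and $N\ge c_*\log D$, the right-hand side of \eqref{eq:main} is at
most $c_*/\sqrt N$. The factor $N^{-1/2}$ is therefore informative for $N\ll d$,
in families of models for which the data defining $c_*$ stay bounded. The
constant can be large if $\Si$ has small nonzero eigenvalues, and for $N>d$ no
improvement of the constants in~\cite{TM21} is claimed. As in~\cite{TM21}, the
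endpoint $\lambda=\lambda_0$ displayed in~\cite{TM18} is excluded. It fails when
$C=0$ and $A$ is a stable Jordan block of size two, since then
$\mN_t-m_t=e^{At}(\mN_0-m_0)$.
\end{remark}

\begin{remark}[An example]
Take $d=N=2$, $A=-I$, $C=0$ and $Q=\mathrm{diag}(1,0)$, so that $r=1$ and
$\lambda_0=1$. If the two particles have the same first coordinate, then
$\SN_t\to0\ne\Si$. Part (i) is thus false on a nonempty null set of full-rank
ensembles, which does not happen for $N>d$. The example also explains the factor
$I-\frac12P_t$ in \eqref{eq:G}. With the factor $\frac12$ in its place, the second
coordinate of $X_t^1-X_t^2$ would be proportional to $e^{-t}$. The covariance
error could then not be $o(e^{-t})$.
\end{remark}

For large $N$, stabilizability can be dropped at the price of a small exceptional
event. This is also proved in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:local}
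In the setting of Prop.~\ref{prop:main}, replace Assumption (I) by the existence
of $\Si\succeq0$ with $\Ricc(\Si)=0$ and $F=A-\Si S$ Hurwitz. Let $\kappa$ satisfy
only the first bound in \eqref{eq:kappa}. For every $N\ge2$,
$\lambda\in(0,\lambda_0)$ and $p\ge1$, there is an event
$\mathcal A\in\mathcal G$ such that
\[
\PP(\mathcal A^c)\le2e^{-N/c_*},\qquad
\|(\Em+\ES)\mathbf 1_{\mathcal A}\|_{L^p}\le\frac{c_*}{\sqrt N}.
\]
\end{proposition}

The hypothesis holds when $\sigma_B=0$, $(A,C)$ is detectable and $A$ has no
eigenvalue on the imaginary axis. Prop.~\ref{prop:local} is thus a continuous-time
counterpart of~\cite[Thms.~2.3 and~2.6]{cheng} that admits process noise.

\section{Ensembles below the threshold}\label{sec:below}

For a controllable model, $r=d$, and Prop.~\ref{prop:main}(iii) rules out exact
recovery with $N\le d$ particles. The filter is nevertheless accurate when the
eigenvalues of $\Si$ decay quickly. Write
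$\langle f_t\rangle:=\limsup_{T\to\infty}\frac1T\int_0^Tf_t\ud t$. The two results
of this section are proved in Appendix~\ref{app:below}.

\begin{proposition}\label{prop:below}
In the setting of Prop.~\ref{prop:main}, let $2\le N\le r$.
\begin{enumerate}
\item Covariance: Almost surely,
\[
\tau_N\le\liminf_{t\to\infty}\|\SN_t-\Sigma_t\|_1
\le\big\langle\|\SN_t-\Sigma_t\|_1\big\rangle\le c\,Nd\,\mu_N .
\]
\item Mean: $\big\langle\E\min(1,|\mN_t-m_t|)\big\rangle\le c\,Nd\,\mu_N$.
\item Spectral gap: There is a constant $c_0$ of the same kind as $c$ such that,
if $\mu_{N-1}\ge c_0Nd\,\mu_N$, then almost surely
\[
\limsup_{t\to\infty}\Big(\|\SN_t-\Sigma_t\|_1
+\E\big[|\mN_t-m_t|^2\,\big|\,\mathcal G\big]^{1/2}\Big)\le c\,\tau_N .
\]
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:log}
In the setting of Prop.~\ref{prop:main}, let $q:=\rank\sigma_B\ge1$. For every
$N\ge2$, almost surely,
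\[
\big\langle\|\SN_t-\Sigma_t\|_1\big\rangle
+\big\langle\E\min(1,|\mN_t-m_t|)\big\rangle\le c\,d^2e^{-N/(cq)} .
\]
Hence $N\ge c\,q\log(2d/\delta)$ particles give a time-averaged error of at most
$\delta\in(0,1)$.
\end{corollary}

\begin{remark}[What is not proved]
Without a spectral gap, Prop.~\ref{prop:below} bounds only time averages, and the
error of the mean is truncated at one. It is left open whether the factor $Nd$ is
needed, and whether Prop.~\ref{prop:main}(i) holds under the weaker hypothesis of
Prop.~\ref{prop:local}.
\end{remark}

\section*{Appendix}
\setcounter{subsection}{0}

The following notation is used in all the proofs:
\begin{gather*}
n:=N-1,\qquad\delta m_t:=\mN_t-m_t,\qquad\delta\Sigma_t:=\SN_t-\Sigma_t,\qquad
x_t:=\|\delta\Sigma_t\|_F,\\
a_t:=\|\SN_t-\Si\|_1,\qquad w_t:=\epsilon_t\Tr\big((\SN_t)^+\big),\qquad
\rho:=1+\Tr\SN_0,\qquad t_0:=\frac{\log\rho}{2\lambda_1}.
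\end{gather*}

\subsection{Proof of Prop.~\ref{prop:evol}}\label{app:evol}

Choose $\Theta\in\Real^{N\times n}$ with orthonormal columns that are orthogonal
to $(1,\dots,1)^\top$, and set
\[
\Xi_t:=n^{-1/2}[X_t^1,\dots,X_t^N]\,\Theta\in\Real^{d\times n}.
\]
The pair $(\mN_t,\Xi_t)$ determines the particles, and $\SN_t=\Xi_t\Xi_t^\top$.
In these coordinates, \eqref{eq:FPF} becomes \eqref{eq:mN} together with
$\dot\Xi_t=G_t^{(N)}\Xi_t$. The columns of $\Xi_0$ are i.i.d.\
$\mathcal N(0,\Sigma_0/n)$, so $\Xi_0$ has full rank almost surely. On the open
set of full-rank matrices the vector field is smooth in $\Xi$, which gives a
unique local solution. Equation \eqref{eq:SN} follows from
$(\SN_t)^+\SN_t=P_t$ and the identity $QP+PQ-PQP=Q-P^\perp QP^\perp$.

Let $\det_+$ denote the product of the nonzero eigenvalues. While the rank is
constant, the derivative of $\log\det_+\Sigma$ is $\Tr(\Sigma^+\dot\Sigma)$.
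Hence \eqref{eq:SN} gives
\begin{align}
\frac{\ud}{\ud t}\Tr\SN_t&\le2\|A\|\Tr\SN_t+\Tr Q-\|\SN_tC^\top\|_F^2,
\label{eq:trace}\\
\frac{\ud}{\ud t}\log{\det}_+\SN_t&=2\Tr(P_tA)-\Tr(\SN_tS)+\Tr\big(Q(\SN_t)^+\big).
\label{eq:logdet}
\end{align}
On a bounded time interval, \eqref{eq:trace} bounds the eigenvalues from above.
Then \eqref{eq:logdet} bounds the nonzero ones away from zero. The solution
therefore stays in a compact set of full-rank matrices, and so it is global.

The right-hand side of \eqref{eq:SN} is smooth on the manifold of positive
semidefinite matrices of fixed rank, so $\SN_0$ determines $\SN_t$ whatever
$\Omega$ is. Given $\SN$, \eqref{eq:mN} is a linear equation. \qed

\medskip
From now on, $\Omega=0$ without loss of generality.

\subsection{Comparison with the Riccati flow}

The identities in this subsection are standard;
cf.~\cite{BDfloquet,BDreview}. For $R,R'\succeq0$,
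\begin{align}
\phi_t(R)-\phi_t(R')&=\Phi_t(R)(R-R')\Phi_t(R')^\top,\label{eq:diff}\\
\phi_t(R)&\succeq\Phi_t(R)\,R\,\Phi_t(R)^\top.\label{eq:lower}
\end{align}
They follow, respectively, from
\begin{align*}
\Ricc(R)-\Ricc(R')&=(A-RS)(R-R')+(R-R')(A-R'S)^\top,\\
\Ricc(R)&=(A-RS)R+R(A-RS)^\top+Q+RSR .
\end{align*}

\begin{lemma}\label{lem:ricc}
Under Assumption (I), for all $t\ge0$,
\begin{equation}\label{eq:upper}
\SN_t\preceq\Si+U_t\quad\text{for some }U_t\succeq0\text{ with }
\Tr U_t\le\kappa^2\rho e^{-2\lambda_1t}.
\end{equation}
Moreover, there is $c_1\ge1$, of the same kind as $c$, such that for
$t\ge t_1\ge t_0$,
\begin{equation}\label{eq:volterra}
a_t\le c_1e^{-2\lambda_1(t-t_1)}a_{t_1}
+c_1\int_{t_1}^te^{-2\lambda_1(t-s)}\epsilon_s\ud s .
\end{equation}
\end{lemma}

\begin{proof}
Let $O_t:=\int_0^t\Phi_s(0)^\top S\Phi_s(0)\ud s$, so that $\|O_t\|\le c$. By
\eqref{eq:diff}, the derivative of $\Phi_t(R)^{-1}\Phi_t(0)$ is $R\dot O_t$.
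Therefore $\Phi_t(R)=\Phi_t(0)(I+RO_t)^{-1}$. The matrix
\[
R_t:=(I+RO_t)^{-1}R=R^{1/2}(I+R^{1/2}O_tR^{1/2})^{-1}R^{1/2}
\]
satisfies $0\preceq R_t\preceq R$ and $(I+RO_t)^{-1}=I-R_tO_t$. By
\eqref{eq:diff} again, $\phi_t(R)=\phi_t(0)+\Phi_t(0)R_t\Phi_t(0)^\top$. The
choice $R=\Si$ shows that $\phi_t(0)\preceq\Si$. Consequently
\begin{equation}\label{eq:Phi}
\phi_t(R)\preceq\Si+\Phi_t(0)R\,\Phi_t(0)^\top,\qquad
\|\Phi_t(R)\|\le c(1+\|R\|)e^{-\lambda_1t}.
\end{equation}
Differentiating $s\mapsto\phi_{t-s}(\SN_s)$ by means of \eqref{eq:diff} and
\eqref{eq:SN} gives, for $0\le t_1\le t$,
\begin{equation}\label{eq:voc}
\SN_t=\phi_{t-t_1}(\SN_{t_1})-\int_{t_1}^t\Phi_{t-s}(\SN_s)\,
P_s^\perp QP_s^\perp\,\Phi_{t-s}(\SN_s)^\top\ud s .
\end{equation}
With $t_1=0$, this proves \eqref{eq:upper} for
$U_t=\Phi_t(0)\SN_0\Phi_t(0)^\top$. In particular, $\|\SN_s\|\le c$ for
$s\ge t_0$. To obtain \eqref{eq:volterra}, subtract $\Si$ from \eqref{eq:voc}, use
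\eqref{eq:diff} with $R'=\Si$, and bound the trace norms by \eqref{eq:Phi}.
\end{proof}

\subsection{Control of the discarded noise}

Assumption (I) is in force in this subsection. The ratio $\Tr\SN_0/\Tr\Sigma_0$
is a convex combination of $\chi^2_1$ variables, and $\E e^{\chi_1^2/4}=\sqrt2$.
Jensen's inequality therefore gives
\begin{equation}\label{eq:rho}
\E\exp\Big(\frac{\rho}{4(1+\Tr\Sigma_0)}\Big)\le2,
\qquad\text{and so}\qquad\|\rho\|_{L^p}\le c_* .
\end{equation}

\begin{lemma}[Volume estimate]\label{lem:vol}
Let $2\le N\le d$. There is a random variable $\zeta\ge0$, with
$\|\zeta\|_{L^p}\le c_*D^3$ for every $p\ge1$, such that almost surely
\[
\int_0^tw_s\ud s\le c\,Nd\,t+\zeta\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
{\em Divergence.} For $\Xi\in\Real^{d\times n}$ of rank $n$, write
$\Sigma=\Xi\Xi^\top$, $M=\Xi^\top\Xi$ and $Y=\Xi M^{-1}$. Then $P=\Xi Y^\top$,
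$\Sigma^+=YY^\top$ and $\Tr M^{-1}=\Tr\Sigma^+$. The ensemble solves
$\dot\Xi=V(\Xi)$ with
\[
V(\Xi)=A\Xi-\tfrac12\Xi\Xi^\top S\Xi+QY-\tfrac12\Xi Y^\top QY .
\]
The derivative of $Y$ in the direction $E$ is $P^\perp EM^{-1}-YE^\top Y$. On
$\Real^{d\times n}$, the map $E\mapsto K_1EK_2$ has trace $\Tr K_1\Tr K_2$, and the
map $E\mapsto K_1E^\top K_2$ has trace $\Tr(K_1^\top K_2)$. With
$\beta:=\Tr(Q\Sigma^+)$ and $w=\Tr(QP^\perp)\Tr M^{-1}$, these rules give
\[
\dv(A\Xi)=n\Tr A,\qquad\dv(\Xi\Xi^\top S\Xi)=(d+n+1)\Tr(\Sigma S),\qquad
\dv(QY)=w-\beta .
\]
The derivative of $\Xi Y^\top QY$ is
\[
EY^\top QY+YE^\top P^\perp QY-PEY^\top QY+PQP^\perp EM^{-1}-PQYE^\top Y .
\]
Its five terms have traces $d\beta$, $0$, $-n\beta$, $0$ and $-\beta$. With
$\alpha:=(d-n+1)/2$, it follows that
\[
\dv V=n\Tr A-\tfrac12(d+n+1)\Tr(\Sigma S)+w-\alpha\beta .
\]
Since $\det_+\Sigma=\det M$, \eqref{eq:logdet} can be used to eliminate $\beta$:
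\begin{equation}\label{eq:w}
\begin{aligned}
w_t&=\dv V(\Xi_t)+\alpha\frac{\ud}{\ud t}\log\det M_t+g_t,\\
g_t&:=(d+1)\Tr(\SN_tS)-n\Tr A-2\alpha\Tr(P_tA)
\le2nd\big(\|A\|+\|S\|\|\SN_t\|\big).
\end{aligned}
\end{equation}

{\em Change of variables.} The map $\Xi_0\mapsto\Xi_t$ is smooth and injective on
the set of full-rank matrices. By Liouville's formula, its Jacobian determinant is
$J_t=\exp\int_0^t\dv V(\Xi_s)\ud s$. Let $p_0$ be the Gaussian density of $\Xi_0$,
and put
\[
L_t:=\frac{\pi^{-nd/2}e^{-\Tr M_t}J_t}{p_0(\Xi_0)} .
\]
Injectivity gives
\[
\E L_t=\int\pi^{-nd/2}e^{-\|\Xi_t\|_F^2}J_t\ud\Xi_0
\le\int\pi^{-nd/2}e^{-\|\Xi\|_F^2}\ud\Xi=1 .
\]
Thus $L:=\sum_{k\ge1}k^{-2}L_k$ has $\E L\le2$. Moreover,
$\pi^{nd/2}p_0\le(n\|\Sigma_0^{-1}\|)^{nd/2}\le e^{ndD}$. For every integer
$k\ge1$, therefore,
\begin{equation}\label{eq:J}
\log J_k\le\log_+L+2\log k+\Tr M_k+ndD .
\end{equation}

{\em Remaining terms.} By \eqref{eq:upper},
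\[
\log\det M_k\le\Tr M_k\le c\,n\rho,\qquad\int_0^kg_s\ud s\le c\,nd(k+\rho).
\]
Next, $M_0$ dominates $(n\|\Sigma_0^{-1}\|)^{-1}$ times the Gram matrix of a
standard Gaussian $d\times n$ matrix. By the Bartlett decomposition, the
determinant of that Gram matrix is a product of chi-square variables
$\xi_1,\dots,\xi_n$ with $d,\dots,d-n+1$ degrees of freedom. Hence
$-\log\det M_0\le nD+\sum_j\log_+(1/\xi_j)$.

Integrate \eqref{eq:w} up to $k=\lceil t\rceil$, and insert \eqref{eq:J} and these
bounds. As $w\ge0$, the claimed inequality follows with
\[
\zeta:=c\,d^2(\rho+D)+\log_+L+d\sum_{j=1}^n\log_+(1/\xi_j).
\]
Here $\PP(\log_+L>y)\le2e^{-y}$, and each $\log_+(1/\xi_j)$ is stochastically
dominated by $\log_+(1/\chi_1^2)$, which has moments of all orders. Together with
\eqref{eq:rho}, this bounds $\|\zeta\|_{L^p}$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $N\ge2$ and $b_t:=\mu_N+\kappa^2\rho e^{-2\lambda_1t}$. For $t\ge t_0$,
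\begin{equation}\label{eq:key}
a_t\le c_1e^{-2\lambda(t-t_0)}a_{t_0}
+c\int_{t_0}^te^{-2\lambda(t-s)}(\tau_N+b_sw_s)\ud s .
\end{equation}
\end{lemma}

\begin{proof}
For $N>d$, $\epsilon_t=0$ and \eqref{eq:volterra} suffices. Let $N\le d$. Let
$\Pi$ be the orthogonal projection onto the span of $n$ leading eigenvectors of
$\Si$, and put $\theta_t:=\|\Pi P_t^\perp\|_F^2$. Since $\Pi$ and $P_t$ have equal
rank, $\theta_t=\Tr(\Pi^\perp P_t)$. With $R=\SN_t$, one has
$P_t=R^{1/2}R^+R^{1/2}$, so \eqref{eq:upper} gives
\begin{equation}\label{eq:theta}
\theta_t=\Tr\big(R^+R^{1/2}\Pi^\perp R^{1/2}\big)
\le\|\Pi^\perp R\,\Pi^\perp\|\Tr R^+\le b_t\Tr R^+ .
\end{equation}
Because $\Pi$ commutes with $\Si$ and $\SN_tP_t^\perp=0$,
\begin{equation}\label{eq:angle}
\|\Si\Pi P_t^\perp\|_F=\|\Pi(\Si-\SN_t)P_t^\perp\|_F\le a_t .
\end{equation}

Put $\tilde A:=A-\frac12\Si S$ and $\ell:=\|A\|+\|\Si\|\|S\|$, so that $\ell>0$
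and $\|\tilde A\|\le\ell$. The equation $\Ricc(\Si)=0$ reads
$Q=-\tilde A\Si-\Si\tilde A^\top$. Hence
$\|\sigma_B^\top K\|_F^2=-2\Tr(K^\top\tilde A\Si K)$ for every $d\times d$ matrix
$K$. The choices $K=\Pi^\perp$ and $K=\Pi P_t^\perp$ yield
\begin{equation}\label{eq:eps}
\epsilon_t\le2\|\sigma_B^\top\Pi^\perp\|_F^2+2\|\sigma_B^\top\Pi P_t^\perp\|_F^2
\le4\ell\big(\tau_N+\sqrt{\theta_t}\,a_t\big).
\end{equation}

Let $\eta:=2(\lambda_1-\lambda)/c_1$. If $4\ell\sqrt{\theta_t}\le\eta$, then
$\epsilon_t\le4\ell\tau_N+\eta a_t$ by \eqref{eq:eps}. Otherwise
$\epsilon_t\le(4\ell/\eta)^2\theta_t\epsilon_t\le c\,b_tw_t$ by \eqref{eq:theta}.
In both cases,
\[
\epsilon_t\le\eta a_t+c(\tau_N+b_tw_t).
\]
Let $\psi_t\ge a_t$ be the right-hand side of \eqref{eq:volterra} with $t_1=t_0$.
Then
\[
\dot\psi_t=-2\lambda_1\psi_t+c_1\epsilon_t\le-2\lambda\psi_t+c(\tau_N+b_tw_t),
\]
and integration gives \eqref{eq:key}.
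\end{proof}

\subsection{Proofs of Prop.~\ref{prop:main} and Prop.~\ref{prop:local}}
\label{app:main}

The next lemma reduces the error of the mean to that of the covariance. It uses
only the first bound in \eqref{eq:kappa}. Define
\[
H:=\int_0^\infty\|(\SN_t-\Si)S\|\ud t .
\]

\begin{lemma}\label{lem:mean}
On the event where $H$ and $\ES$ are finite,
$\E[\Em^p\,|\,\mathcal G]^{1/p}\le c_*e^{\kappa H}(|\delta m_0|+\ES)$.
\end{lemma}

\begin{proof}
The innovation $\ud\nu_t:=\ud Z_t-Cm_t\ud t$ is a standard Wiener
process~\cite[Lemma~5.6]{xiong}. It is independent of $\mathcal G$, whereas the
whole path of $\SN$ is $\mathcal G$-measurable. Subtracting \eqref{eq:KFm} from
\eqref{eq:mN} gives
\begin{equation}\label{eq:dm}
\ud\delta m_t=\big(F-(\SN_t-\Si)S\big)\delta m_t\ud t
+\delta\Sigma_tC^\top\ud\nu_t .
\end{equation}
Put $y_t:=e^{\lambda t}\delta m_t$, $F_\lambda:=F+\lambda I$ and
$\mathcal M_t:=\int_0^te^{\lambda s}\delta\Sigma_sC^\top\ud\nu_s$. Integration by
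parts shows that
\[
\int_0^te^{F_\lambda(t-s)}\ud\mathcal M_s
=\mathcal M_t+\int_0^tF_\lambda e^{F_\lambda(t-s)}\mathcal M_s\ud s .
\]
Since $\|e^{F_\lambda t}\|\le\kappa e^{-(\lambda_1-\lambda)t}$, variation of
constants gives
\[
|y_t|\le\kappa|\delta m_0|+c\sup_s|\mathcal M_s|
+\kappa\int_0^t\|(\SN_s-\Si)S\|\,|y_s|\ud s .
\]
By Gronwall's inequality,
$\Em\le c\,e^{\kappa H}(|\delta m_0|+\sup_s|\mathcal M_s|)$. Given $\mathcal G$,
$\mathcal M$ is a martingale with total quadratic variation at most $c\,\ES^2$.
The Burkholder--Davis--Gundy inequality, whose constants do not depend on the
dimension, completes the proof.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:local}]
By \eqref{eq:diff},
\[
\Sigma_t-\Si=\big(\Phi_t(\Sigma_0)\Sigma_0^{1/2}\big)
\big(\Sigma_0^{1/2}-\Sigma_0^{-1/2}\Si\big)e^{F^\top t}.
\]
In view of \eqref{eq:lower}, every orthogonal projection $K$ therefore satisfies
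\[
\|K(\Sigma_t-\Si)\|\le c_*e^{-\lambda_1t}\|K\Sigma_tK\|^{1/2}.
\]
With $K=I$, this gives first $\|\Sigma_t\|\le c_*$ and then
$\|\Sigma_t-\Si\|\le c_*e^{-\lambda_1t}$. With $K=P_t^\perp$, and since
$P_t^\perp\Sigma_t=-P_t^\perp\delta\Sigma_t$, it gives
$\|P_t^\perp\Si\|\le x_t+c_*e^{-\lambda_1t}\sqrt{x_t}$. The inclusion
$\mathrm{Ker}(\Si)\subseteq\mathrm{Ker}(\sigma_B^\top)$ means that
$\sigma_B=\Si\Si^+\sigma_B$. Hence
\[
\epsilon_t\le\|P_t^\perp\Si\|^2\|\Si^+\sigma_B\|_F^2
\le c_*(x_t+e^{-\lambda_1t})x_t .
\]
Now
\[
\frac{\ud}{\ud t}\delta\Sigma_t=F\delta\Sigma_t+\delta\Sigma_tF^\top
-(\SN_t-\Si)S\,\delta\Sigma_t-\delta\Sigma_tS(\Sigma_t-\Si)-P_t^\perp QP_t^\perp .
\]
The last three terms have Frobenius norm at most $c_*(x_t+e^{-\lambda_1t})x_t$.
Thus $z_t:=e^{2\lambda_1t}x_t$ obeys
\[
z_t\le\kappa^2x_0+c_*\int_0^t(x_s+e^{-\lambda_1s})z_s\ud s .
\]
Until $z$ reaches $1$, one has $x_s\le e^{-\lambda_1s}$, and Gronwall's
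inequality gives $z_t\le c_2x_0$ with $c_2\ge1$ of the same kind as $c_*$. Let
$\mathcal A:=\{x_0\le1/(2c_2)\}$. On $\mathcal A$, $z$ never reaches $1$, and so
$\ES\le c_2x_0$ and $H\le c_*$. By Lemma~\ref{lem:mean},
\[
\|(\Em+\ES)\mathbf 1_{\mathcal A}\|_{L^p}
\le c_*\big(\|\delta m_0\|_{L^p}+\|x_0\|_{L^p}\big).
\]

The first term is at most $c_*/\sqrt N$, because
$\delta m_0\sim\mathcal N(0,\Sigma_0/N)$. For the second, recall Bernstein's
inequality in a Hilbert space~\cite{PS}. If $Y_1,\dots,Y_n$ are independent and
centered, with $\E\|Y_j\|^k\le\frac12k!\,b^k$ for all $k\ge2$, then
\[
\PP\Big(\Big\|\frac1n\sum_{j=1}^nY_j\Big\|>y\Big)
\le2\exp\Big(-\frac{ny^2}{2b(b+y)}\Big).
\]
The matrix $\delta\Sigma_0$ is the average of $n$ independent copies of
$gg^\top-\Sigma_0$, with $g\sim\mathcal N(0,\Sigma_0)$. Moreover,
\[
\E\|gg^\top-\Sigma_0\|_F^k\le2^k\E|g|^{2k}\le2^k(2k-1)!!\,(\Tr\Sigma_0)^k
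\le\tfrac12k!\,(4\Tr\Sigma_0)^k .
\]
So the inequality applies with $b=4\Tr\Sigma_0$. It gives
$\PP(\mathcal A^c)\le2e^{-N/c_*}$ and, after integration,
$\|x_0\|_{L^p}\le c_*/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:main}]
Let $N>r$, so that $\mu_N=\tau_N=0$.

{\em Covariance.} Put $\Gamma:=1+\sup_te^{2\lambda t}a_t$. By \eqref{eq:upper},
$a_t\le2\Tr\Si+\kappa^2\rho e^{-2\lambda_1t}$. Hence $e^{2\lambda t}a_t\le c_*\rho$
for $t\le t_0$. Lemma~\ref{lem:key} then gives
\[
\Gamma\le c_*\rho\Big(1+\int_0^\infty e^{-2(\lambda_1-\lambda)s}w_s\ud s\Big).
\]
The integral vanishes if $N>d$. If $N\le d$, it is at most $c\,d^2+\zeta$, by
Lemma~\ref{lem:vol} and integration by parts. In either case,
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_{L^p}\le c_*D^3\qquad\text{for every }p\ge1 .
\end{equation}
By \eqref{eq:diff} and \eqref{eq:Phi},
$\|\Sigma_t-\Si\|_1\le c_*e^{-2\lambda_1t}$. Therefore $\ES\le c_*\Gamma$.

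{\em Mean.} Split the integral $H$ at $T:=(\log\Gamma)/(2\lambda)$. The part over
$[T,\infty)$ is at most $\|S\|/(2\lambda)$. For the other part, \eqref{eq:trace}
and \eqref{eq:upper} give
\[
\int_0^T\|\SN_tC^\top\|_F^2\ud t\le c_*(\rho+T).
\]
By the Cauchy--Schwarz inequality, $H\le c_*(1+T+\sqrt{T\rho})$. Young's inequality
turns this into
\[
\kappa H\le\frac{\rho}{8p(1+\Tr\Sigma_0)}+c_*(1+\log\Gamma).
\]
With \eqref{eq:rho} and \eqref{eq:Gamma}, it follows that
$\|e^{\kappa H}\|_{L^p}\le c_*D^{c_*}$ for every $p\ge1$. Lemma~\ref{lem:mean} and
H\"older's inequality now yield
\begin{equation}\label{eq:global}
\|\Em+\ES\|_{L^p}\le c_*D^{c_*}\qquad\text{for every }p\ge1 .
\end{equation}

{\em Conclusion.} By \eqref{eq:global}, $\Em$ and $\ES$ are almost surely finite
for each $\lambda<\lambda_0$. Applying this with a slightly larger $\lambda$
proves (i). For (ii), use Prop.~\ref{prop:local} on $\mathcal A$. On the
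complement,
\[
\|(\Em+\ES)\mathbf 1_{\mathcal A^c}\|_{L^p}
\le\PP(\mathcal A^c)^{1/(2p)}\|\Em+\ES\|_{L^{2p}}\le c_*D^{c_*}e^{-N/c_*}.
\]
For (iii), the empirical covariance of $N$ points has rank at most $N-1$. Its
distance from $\Si$ in the spectral norm is thus at least $\mu_N$, while
$\Sigma_t\to\Si$.
\end{proof}

\subsection{Proofs of Prop.~\ref{prop:below} and Cor.~\ref{cor:log}}
\label{app:below}

\begin{proof}[Proof of Prop.~\ref{prop:below}]
Since $\Sigma_t\to\Si$, the quantity $\|\SN_t-\Sigma_t\|_1$ may be replaced by
$a_t$ in all the statements.

Part (i): The Eckart--Young--Mirsky theorem gives $a_t\ge\tau_N$.
Lemma~\ref{lem:vol} gives $\langle w_t\rangle\le c\,Nd$ and
$\int_0^\infty e^{-2\lambda_1t}w_t\ud t<\infty$. Integrating \eqref{eq:key} and
using $\tau_N\le d\mu_N$,
\[
\langle a_t\rangle\le c\big(\tau_N+\mu_N\langle w_t\rangle\big)\le c\,Nd\,\mu_N .
\]

Part (ii): Let $\Lambda:=\int_0^\infty e^{F^\top t}e^{Ft}\ud t$. Then
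$F^\top\Lambda+\Lambda F=-I$ and $c^{-1}I\preceq\Lambda\preceq cI$. Define
\[
v_t:=\E[\delta m_t^\top\Lambda\,\delta m_t\,|\,\mathcal G],\quad
h_t:=\big(\|\SN_t-\Si\|_F^2+\|\Sigma_t-\Si\|_F^2\big)^{1/2},\quad
u_t:=(v_t+h_t^2)^{1/2}.
\]
Note that $u_t\ge h_t\ge\mu_N>0$. It\^o's formula applied to \eqref{eq:dm} gives
\[
\dot v_t\le-v_t/c+c\,h_tv_t+c\,h_t^2 .
\]
For large $t$, both $\|\SN_t\|$ and $\|\Sigma_t\|$ are at most $c$. Since
$P_t^\perp QP_t^\perp=P_t^\perp\Ricc(\SN_t)P_t^\perp$, the right-hand side of
\eqref{eq:SN} is an orthogonal projection of $\Ricc(\SN_t)$ for the Frobenius
inner product. Hence $\|\dot\Sigma^{(N)}_t\|_F\le c\|\SN_t-\Si\|_F$, and likewise
for $\Sigma_t$. It follows that $\frac{\ud}{\ud t}h_t^2\le c\,h_t^2$. Adding the
two inequalities and using $h_t\le u_t$ gives, for large $t$,
\begin{equation}\label{eq:u}
\dot u_t\le-u_t/c+c\,h_t(1+u_t).
\end{equation}
Divide by $1+u_t$ and integrate. Since $\log(1+u_t)\ge0$,
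\[
\Big\langle\frac{u_t}{1+u_t}\Big\rangle\le c\langle h_t\rangle\le c\,Nd\,\mu_N
\qquad\text{a.s.}
\]
Finally, $\E[\min(1,|\delta m_t|)\,|\,\mathcal G]\le c\,u_t/(1+u_t)$. The reverse
Fatou lemma, applied to these bounded time averages, proves (ii).

Part (iii): By \eqref{eq:angle}, $\mu_{N-1}\sqrt{\theta_t}\le a_t$. So
\eqref{eq:eps} gives $\epsilon_t\le4\ell\tau_N+\eta a_t$ whenever
$a_t\le\bar a:=\eta\mu_{N-1}/(4\ell)$. By part (i), there is almost surely a time
$t_1\ge t_0$ with $a_{t_1}\le c\,Nd\,\mu_N$. From $t_1$ until $a_t$ reaches
$\bar a$, the argument at the end of the proof of Lemma~\ref{lem:key} yields
\[
a_t\le c_1e^{-2\lambda(t-t_1)}a_{t_1}+c\,\tau_N\le c\,Nd\,\mu_N .
\]
If $c_0$ is large enough, the last expression is smaller than $\bar a$. Then
$\bar a$ is never reached, and $\limsup a_t\le c\,\tau_N$. Consequently
$\limsup h_t\le c\,\tau_N\le c\|\Si\|/c_0$. After increasing $c_0$, \eqref{eq:u}
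gives $\dot u_t\le-u_t/(2c)+c\,h_t$ for large $t$. Hence
$\limsup u_t\le c\,\tau_N$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:log}]
For $N>r$, both averages vanish by Prop.~\ref{prop:main}. For $N\le r$, it
suffices by Prop.~\ref{prop:below} to show that $\mu_N\le c\,e^{-N/(cq)}$. Decay of
this kind is well known for Lyapunov equations~\cite{penzl}, and a short Krylov
argument gives the version needed here.

Let $k:=\lfloor(N-1)/q\rfloor\ge N/q-1$ and $T:=k/(\lambda_1+e\|A\|)$. The columns
of $A^j\sigma_B$, $0\le j<k$, span a space of dimension at most $N-1$. For a unit
vector $v$ orthogonal to this space and $t\le T$,
\[
|\sigma_B^\top e^{A^\top t}v|\le\|\sigma_B\|\sum_{j\ge k}\frac{(\|A\|t)^j}{j!}
\le\|\sigma_B\|e^{-k+e\|A\|T}=\|\sigma_B\|e^{-\lambda_1T}.
\]
Here $\|\sigma_B\|^2\le2\ell\|\Si\|\le c$. By \eqref{eq:diff} and
\eqref{eq:kappa}, $\|\Si-\phi_T(0)\|\le c\,e^{-2\lambda_1T}$. Combining these
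bounds with \eqref{eq:gram},
\[
v^\top\Si v\le c(1+T)e^{-2\lambda_1T}\le c\,e^{-N/(cq)} .
\]
The Courant--Fischer theorem gives the same bound for $\mu_N$.
\end{proof}

\end{document}
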